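\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of global stability for a class of\\ consensus systems with a nonlinear input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wirth, Corless and Shorten proved that a strongly ergodic consensus system with a common continuous input inherits global asymptotic stability from an associated scalar system. Their theorem assumes that the input is Lipschitz near the consensus line, and that the scalar map reduces the modulus of large states by at least a fixed amount. We give a short, self-contained proof. A single decreasing sequence of intervals yields boundedness, convergence and stability together. The tools are the intermediate value theorem and the compactness of a closed bounded interval.
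\end{abstract}

\section{Introduction}

This note concerns the recursion
\begin{equation}\label{eq:sys}
x(k+1)=F(k,x(k)),\qquad F(k,x):=P(k)x+G(x)e .
\end{equation}
Here $x(k)\in\R^n$, each $P(k)$ is row stochastic, $e=[1\ \dots\ 1]^T$, and $G:\R^n\to\R$ is continuous. It models agents who average with their neighbours and also respond to one broadcast signal. On the line spanned by $e$, where all agents agree, \eqref{eq:sys} reduces to the scalar Lur'e system
\begin{equation}\label{eq:lure}
y(k+1)=h(y(k)),\qquad h(y):=y+G(ye).
\end{equation}

The main theorem of Liu, Wirth, Corless and Shorten \cite[Theorem 7]{LWCS} says that if $y^*$ is globally asymptotically stable for \eqref{eq:lure}, then so is $y^*e$ for \eqref{eq:sys}. It assumes that $\{P(k)\}$ is strongly ergodic, that $G$ is Lipschitz on a tube around the consensus line, and that $|h(y)|\le|y|-\gamma$ for some $\gamma>0$ and all large $|y|$. No rate of consensus is assumed.

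Our aim is a simpler proof of this result, which is Theorem~\ref{t:global} below. The first coordinate of a solution obeys \eqref{eq:lure} up to an error with a bound $d_k>0$ that decreases to zero. It can therefore be enclosed in the intervals
\[
I_{k+1}=h(I_k)+[-d_k,d_k].
\]
If the first interval is large, these are nested. Their intersection is mapped onto itself by $h$, which forces it to be $\{y^*\}$. This gives convergence. Nestedness also says that errors of size $d_k$ cannot push a point out of $I_k$, and this gives stability.

The proof of the theorem is complete at the end of Section~\ref{s:global}. The later sections derive consequences, among them the local asymptotic stability theorem of \cite{LWCS}. The separate results of \cite{LWCS} on exponential rates are not treated here.

\subsection{Comments on related literature}

\begin{itemize}
\item[(i)] \emph{The original proof.} The argument in \cite{LWCS} has three stages. A local theorem is obtained from a converse Lyapunov theorem and an analysis of $\omega$-limit sets. Boundedness is then proved separately. Finally, equicontinuity and a second $\omega$-limit argument give global attractivity. We use none of these results. We retain from \cite{LWCS} the reduction to \eqref{eq:lure} and the standard use of $\max-\min$ to measure disagreement.

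\item[(ii)] \emph{Cascades and vanishing inputs.} The shortest alternative we know is to prove boundedness and then adapt to discrete time the converging-input converging-state argument of Sontag \cite{Sontag}. That argument establishes uniform attraction on compact sets and continuous dependence on the input over a finite horizon. It then proves stability by induction over blocks of time, and deduces convergence afterwards. See \cite{NL} for discrete-time cascades under uniformity assumptions, and \cite{HSZ} for an approach through chain transitivity. The proof below needs neither uniform attraction nor a comparison of trajectories over several steps. It uses only a one-step estimate.

\item[(iii)] \emph{Interval maps.} Coppel \cite{Coppel} showed that all orbits of a continuous self-map of a compact interval converge if the map has no $2$-cycle. Lemma~\ref{l:onto} is a classical fact from this subject (see \cite{BC} for background), and we include its proof. Enclosing solutions in iterated intervals is an established method for delay equations \cite{IS,LR} and for difference equations \cite{KL}. Building trapping regions from a slightly inflated map goes back to Conley's theory \cite{Conley,McGehee}. Our contribution is to combine these ideas with an inflation that decreases along with the disagreement, so that one sequence of intervals proves the whole theorem.
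\end{itemize}

\section{Notation, Conventions and Preliminary Results}

\subsection{Notation}

We write $x_1$ for the first entry of $x\in\R^n$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. The consensus line is $E:=\operatorname{span}\{e\}$, and $B_\varepsilon(E)$ is the set of points within Euclidean distance $\varepsilon$ of $E$. The $j$th iterate of $h$ is $h^j$. An interval may consist of a single point.

As in \cite{LWCS}, solutions start at time $0$ unless stated otherwise. A fixed point is \emph{stable} if solutions starting sufficiently near it remain in any prescribed neighbourhood. It is \emph{globally (locally) asymptotically stable} if, in addition, all solutions (all solutions starting near it) converge to it.

\subsection{Facts about consensus}

A matrix is \emph{row stochastic} if it is nonnegative and fixes $e$. The sequence $\{P(k)\}$ is \emph{strongly ergodic} if $\Phi(k):=P(k-1)\cdots P(0)$ converges to a matrix with identical rows. Put
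\[
V(x):=\max_i x_i-\min_i x_i .
\]
Each entry of $P(k)x$ lies between the smallest and largest entries of $x$, and adding a multiple of $e$ leaves $V$ unchanged. Hence
\begin{equation}\label{eq:V}
|(P(k)x)_1-x_1|\le V(x),\qquad V(F(k,x))\le V(x).
\end{equation}
Since $P(k)e=e$, induction shows that every solution of \eqref{eq:sys} satisfies $x(k)-\Phi(k)x(0)\in E$. Under strong ergodicity it follows that
\begin{equation}\label{eq:cons}
V(x(k))=V(\Phi(k)x(0))\downarrow 0 .
\end{equation}

\subsection{Facts about interval maps}

\begin{lem}\label{l:onto}
If a continuous map $h$ takes $[a,b]$ onto itself and $a<b$, then $h^2$ has at least two fixed points.
\end{lem}

\begin{proof}
Choose $p,q\in[a,b]$ with $h(p)=a$ and $h(q)=b$. If $p<q$, then $h(y)-y$ is nonnegative at $a$ and $q$, and nonpositive at $p$ and $b$. So $h$ has a fixed point in $[a,p]$ and another in $[q,b]$.

If $q<p$, the intermediate value theorem gives $p'\in[q,p]$ with $h(p')=p$, and then $q'\in(p',p]$ with $h(q')=q$. Now $h^2(p')=a$, $h^2(q')=b$ and $p'<q'$, so the first case applies to $h^2$.
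\end{proof}

\begin{lem}\label{l:nest}
Let $h:\R\to\R$ be continuous, and let $y^*$ be the only fixed point of $h^2$. Let $d_m\ge d_{m+1}\ge\cdots$ be positive numbers tending to zero. Starting from a nonempty compact interval $I_m$, define
\[
I_{k+1}:=h(I_k)+[-d_k,d_k],\qquad k\ge m .
\]
If $I_{m+1}\subset I_m$, then $h(y^*)=y^*$, and the $I_k$ form a decreasing sequence of neighbourhoods of $y^*$ whose lengths tend to zero.
\end{lem}

\begin{proof}
The $I_k$ are compact intervals, and they decrease by induction because the $d_k$ do. Their intersection $J$ is thus a nonempty compact interval. From $h(I_k)\subset I_{k+1}$ we get $h(J)\subset J$. Conversely, for $z\in J$ there are $y_k\in I_k$ with $|h(y_k)-z|\le d_k$. A cluster point $y$ of $\{y_k\}$ lies in $J$ and satisfies $h(y)=z$. So $h(J)=J$.

By Lemma~\ref{l:onto}, $J$ is a single point. That point is fixed by $h$, so it is $y^*$, and the lengths tend to zero. Finally, $y^*=h(y^*)\in h(I_k)$ gives $[y^*-d_k,\,y^*+d_k]\subset I_{k+1}\subset I_k$.
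\end{proof}

\section{Consensus under Feedback}

For $v>0$ define
\[
\sigma(v):=v+\sup\{\,|G(x)-G(x_1e)| : V(x)\le v\,\}\in(0,\infty].
\]
This function is nondecreasing. We have
\[
F(t,x)_1-h(x_1)=\big((P(t)x)_1-x_1\big)+\big(G(x)-G(x_1e)\big),
\]
so \eqref{eq:V} gives, for every $t\in\N$,
\begin{equation}\label{eq:step}
|F(t,x)_1-h(x_1)|\le\sigma(v)\qquad\text{whenever } V(x)\le v .
\end{equation}

\subsection{Global Stability}\label{s:global}

With the first alternatives in (i) and (iii), the following statement is \cite[Theorem 7]{LWCS}. The second alternatives are what the proof uses.

\begin{thm}\label{t:global}
Let $\{P(k)\}_{k\in\N}$ be a strongly ergodic sequence of row stochastic matrices, and let $G:\R^n\to\R$ be continuous. Assume the following.
\begin{itemize}
\item[(i)] $G$ is Lipschitz on $B_\varepsilon(E)$ for some $\varepsilon>0$, or merely $\sigma(v)\to0$ as $v\downarrow0$.
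\item[(ii)] There are $\beta,\gamma>0$ such that $|h(y)|\le|y|-\gamma$ whenever $|y|\ge\beta$.
\item[(iii)] $y^*$ is a globally asymptotically stable fixed point of \eqref{eq:lure}, or merely $y^*$ is the only fixed point of $h^2$.
\end{itemize}
Then $y^*e$ is a globally asymptotically stable fixed point of \eqref{eq:sys}.
\end{thm}

\begin{proof}
In (i) and (iii) the first alternative implies the second. Indeed, $\|x-x_1e\|\le\sqrt n\,V(x)$, so a Lipschitz constant $L$ gives $\sigma(v)\le(1+L\sqrt n)v$ for $v\le\varepsilon/\sqrt n$. And if all orbits of $h$ converge to $y^*$, no other point is periodic.

Fix any solution $\{x(k)\}$ and put
\[
v_k:=V(x(k))+2^{-k},\qquad d_k:=\sigma(v_k).
\]
By \eqref{eq:cons} and (i), both sequences are positive, nonincreasing and tend to zero. Choose $m$ with $d_m\le\gamma$. Then choose $R$ with $R\ge|x_1(m)|$ and $R\ge\gamma+\max_{|y|\le\beta}|h(y)|$. By (ii), $|h|\le R-\gamma$ on $I_m:=[-R,R]$. Hence $I_{m+1}\subset I_m$, and Lemma~\ref{l:nest} applies. It gives $G(y^*e)=0$, so $y^*e$ is a fixed point. It also shows that the sets
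\[
N_k:=\{x\in\R^n : x_1\in I_k,\ V(x)\le v_k\},\qquad k\ge m,
\]
are neighbourhoods of $y^*e$ whose diameters tend to zero. By \eqref{eq:step},
\begin{equation}\label{eq:key}
x\in N_k\quad\Longrightarrow\quad F(t,x)_1\in I_{k+1}\quad\text{for every } t\in\N .
\end{equation}

\emph{Convergence.} We have $x(m)\in N_m$, and $V(x(k))\le v_k$ for all $k$. Induction using \eqref{eq:key} gives $x(k)\in N_k$ for all $k\ge m$. Thus $x(k)\to y^*e$.

\emph{Stability.} Since $I_{k+1}\subset I_k$, \eqref{eq:key} and \eqref{eq:V} show that every map $F(t,\cdot)$ takes $N_k$ into itself. So $y^*e$ has arbitrarily small neighbourhoods that no solution can leave.
\end{proof}

\begin{rem}
Under (ii) the two alternatives in (iii) are equivalent. This is the case $n=1$ of the theorem, and is a form of Coppel's criterion \cite{Coppel}. Condition (iii) is also necessary for the conclusion, since \eqref{eq:sys} restricted to $E$ is \eqref{eq:lure}.
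\end{rem}

\subsection{Local Stability}

The local result \cite[Theorem 3]{LWCS}, a step towards the global theorem in that paper, now follows from it by truncation.

\begin{cor}
Let $\{P(k)\}$ be strongly ergodic and let $G$ be continuous. If $y^*$ is a locally asymptotically stable fixed point of \eqref{eq:lure}, then $y^*e$ is locally asymptotically stable for \eqref{eq:sys}. The same holds at every initial time $k_0$ for which $\{P(k)\}_{k\ge k_0}$ is strongly ergodic.
\end{cor}

\begin{proof}
By local asymptotic stability there is an open interval $U\ni y^*$ whose images $h^j(U)$, $j\ge0$, all lie in one compact subset of the basin of attraction. These images are intervals containing $y^*$. So the closure $K$ of their union is a compact interval in the basin, with $U\subset K$ and $h(K)\subset K$.

Let $\pi$ be the nearest-point projection of $\R$ onto $K$, and set
\[
s(x):=\pi(x_1)-x_1,\qquad \tilde G(x):=G\big(x+s(x)e\big)+s(x).
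\]
Then $\tilde G$ is continuous and agrees with $G$ where $x_1\in K$. Its scalar map is $h\circ\pi$. This map is bounded and all its orbits converge to $y^*$, so (ii) and (iii) hold. With $x':=x+s(x)e$ we have
\[
\tilde G(x)-\tilde G(x_1e)=G(x')-G(x_1'e),\qquad x_1'\in K,\qquad V(x')=V(x).
\]
So (i) follows from the uniform continuity of $G$ on the compact set $\{x: x_1\in K,\ V(x)\le1\}$.

Theorem~\ref{t:global} therefore applies to $\tilde G$. By stability, solutions of the modified system that start near $y^*e$ keep their first coordinate in $K$, and hence also solve \eqref{eq:sys}. For the last assertion, shift time by $k_0$.
\end{proof}

\subsection{Switched Systems}

For a row stochastic matrix $M$ let $\tau(M):=\max_{x\in[0,1]^n}V(Mx)$, so that $V(Mx)\le\tau(M)V(x)$ for all $x$. For a family $\mathcal S$ of sequences of row stochastic matrices, let $\tau_k$ be the supremum of $\tau(\Phi(k))$ over $\mathcal S$. The sequence $\{\tau_k\}$ is nonincreasing.

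\begin{cor}
Let $G$ be continuous and satisfy (i)--(iii), and suppose that $\tau_k\to0$. Then $y^*e$ is stable uniformly over $\mathcal S$. For each $r>0$, the solutions with $\|x(0)\|_\infty\le r$ generated by members of $\mathcal S$ are uniformly bounded and converge uniformly to $y^*e$.
\end{cor}

\begin{proof}
Repeat the proof of Theorem~\ref{t:global} with $v_k:=2r\tau_k+2^{-k}$, which bounds $V(x(k))$ for all these solutions. The index $m$ is then common to them. Since $\|F(t,x)\|_\infty\le\|x\|_\infty+|G(x)|$ and $G$ is continuous, the states $x(0),\dots,x(m)$ have a common bound. So one $R$, and hence one sequence $\{N_k\}$, serves for all.
\end{proof}

If $\mathcal S$ consists of the tails of one sequence and $\tau_k\to0$, this is uniform global asymptotic stability. For arbitrary switching, take $\mathcal S=\mathcal P^{\N}$, where $\mathcal P$ is a compact set of row stochastic matrices all of whose sequences are strongly ergodic. Then $\tau_k\to0$ by Dini's theorem on the compact space $\mathcal P^{\N}$.

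\section{An Application to Optimised Consensus}

The speed advisory system of \cite{LWCS} minimises a total cost $f=\sum_{i=1}^n f_i$ by means of the input $G(x)=-\mu\sum_i f_i'(x_i)$. Assume that $\{P(k)\}$ is strongly ergodic, that each $f_i$ is convex with an $L_i$-Lipschitz derivative, and that $f$ has a unique minimiser $y^*$. Put $\ell:=\sum_iL_i$ and let $0<\mu<2/\ell$. We check the hypotheses of Theorem~\ref{t:global} for $h(y)=y-\mu f'(y)$.

Condition (i) holds because $G$ is globally Lipschitz. For $y\ge y^*+1$ we have
\[
-y+(2-\mu\ell)y+\mu\ell y^*\le h(y)\le y-\mu f'(y^*+1),\qquad f'(y^*+1)>0 .
\]
These bounds and their counterparts for $y\le y^*-1$ give (ii). If $h(p)=q$ and $h(q)=p$, then
\[
2|p-q|=\mu|f'(p)-f'(q)|\le\mu\ell\,|p-q| .
\]
This forces $p=q$ and $f'(p)=0$, so $p=y^*$ and (iii) holds. Thus $y^*e$ is globally asymptotically stable. The strong convexity assumed for this example in \cite{LWCS} is not needed.

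\section{Conclusion}

The global stability theorem of \cite{LWCS} follows from the one-step estimate \eqref{eq:step} and one nested sequence of intervals. The same intervals enclose a given solution and supply invariant neighbourhoods of the fixed point, so boundedness, convergence and stability do not need separate constructions.

\begin{thebibliography}{99}

\bibitem{BC} L.~S. Block and W.~A. Coppel. \emph{Dynamics in One Dimension}. Lecture Notes in Mathematics 1513, Springer, 1992.

\bibitem{Conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. CBMS Regional Conference Series in Mathematics 38, AMS, 1978.

\bibitem{Coppel} W.~A. Coppel. The solution of equations by iteration. \emph{Proc. Cambridge Philos. Soc.}, 51:41--43, 1955.

\bibitem{HSZ} M.~W. Hirsch, H.~L. Smith and X.-Q. Zhao. Chain transitivity, attractivity, and strong repellors for semidynamical systems. \emph{J. Dynam. Differential Equations}, 13:107--131, 2001.

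\bibitem{IS} A.~F. Ivanov and A.~N. Sharkovsky. Oscillations in singularly perturbed delay equations. \emph{Dynamics Reported (New Series)}, 1:164--224, 1992.

\bibitem{KL} M.~R.~S. Kulenovi\'c and G.~Ladas. \emph{Dynamics of Second Order Rational Difference Equations}. Chapman \& Hall/CRC, 2001.

\bibitem{LWCS} M.~Liu, F.~Wirth, M.~Corless and R.~Shorten. On the stability and convergence of a class of consensus systems with a nonlinear input. arXiv:1506.01430.

\bibitem{LR} E.~Liz and G.~R\"ost. On the global attractor of delay differential equations with unimodal feedback. arXiv:0807.3022.

\bibitem{McGehee} R.~McGehee. Attractors for closed relations on compact Hausdorff spaces. \emph{Indiana Univ. Math. J.}, 41:1165--1209, 1992.

\bibitem{NL} D.~Ne\v{s}i\'c and A.~Lor\'ia. On uniform asymptotic stability of time-varying parameterized discrete-time cascades. \emph{IEEE Trans. Automat. Control}, 49, 2004. arXiv:math/0307167.

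\bibitem{Sontag} E.~D. Sontag. A remark on the converging-input converging-state property. \emph{IEEE Trans. Automat. Control}, 48:313--314, 2003. arXiv:math/0205016.

\end{thebibliography}

\end{document}
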